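# The limits of Rao-Blackwellisation in parallel MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple proposal Markov chain Monte Carlo (MP-MCMC) generates $N$ proposals per iteration and then draws $M$ subsamples. Schwedes and Calderhead (2021) replace the subsample mean by a weighted mean of all proposals, and state that this never increases the variance. We determine how far this comparison extends, for bounded integrands and subsamples drawn independently according to the weights.

In stationarity it extends to no convex loss other than polynomials of degree at most two. For every other convex loss and all $N$ and $M$, we construct a target on which the weighted mean is strictly worse under Gaussian random walk proposals.

For $M\ge2$ we then find the worst case over targets, kernels, starting points and adaptation to past proposals. The variance can grow by the factor $M/(M-1)$ and the sub-Gaussian constant by $\sqrt M/(\sqrt M-1)$, and both factors are optimal. For the $L^p$ error, the optimal factor is $1+\Theta(M^{-1/(p-1)})$ if $p\ge2$, and $1+\Theta\big(((p-1)M+\sqrt{M\log M})^{-1}\big)$ if $1\le p<2$, uniformly in $p$, $M$ and $N$.

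## 1 Introduction

Parallel hardware allows a Markov chain Monte Carlo method to evaluate its target at many points in each iteration, and it is natural to want all of these points to enter the final estimate. In the MP-MCMC method of Calderhead (2014), $M$ subsamples are drawn from the current state and $N$ proposals, and the last subsample starts the next iteration. Schwedes and Calderhead (2021) average over the subsampling step of each iteration. Their Lemma 3.1 states that the resulting Rao-Blackwellised estimator has no larger variance than the subsample mean, at every finite run length.

Their equation (11) presents this estimator as the conditional expectation of the subsample mean given all proposals. If that were so, it would be no worse under every convex loss and from every starting point. Glatt-Holtz et al. (2026, Remark 2.2) observe that the identity fails, because later iterations reveal which state was retained, and they note that variance reduction then no longer follows from it. In stationarity the variance comparison can be recovered from Liu et al. (1994). This leaves open how much of the Rao-Blackwell theorem survives, and how the answer depends on $M$.

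In this paper we first show, in Section 3, that only quadratic losses are protected. This holds in stationarity, for the Gaussian random walk kernel, in every dimension and for all $N$ and $M$. The proof also identifies a repair. Consider the affine combinations of the Rao-Blackwellised estimator and the mean of the retained states. For any given non-quadratic convex loss, exactly one of them is never worse than the subsample mean: the one that gives the retained states weight $1/M$.

In Section 4 we measure how much can be lost when $M\ge2$, allowing any kernel, any starting point and adaptive proposals. We find the exact worst-case factors for the variance and for sub-Gaussian concentration. For every $L^p$ error we find the worst-case excess up to absolute constants.

## 2 MP-MCMC

### 2.1 Sampler and estimators

Let $\pi$ be a probability density on $\mathbb R^d$, let $f$ be bounded and measurable, and let $\mu=\int f\pi$. We use the Barker-type subsampling rule, for which Schwedes and Calderhead (2021, Section 3.3) derive their estimator.

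> **Algorithm 1: MP-MCMC with $M$ subsamples**
>
> Input: a possibly random starting point $x^{(0)}$ with $\pi(x^{(0)})>0$.
>
> For $\ell=1,\dots,L$:
>
> 1. Draw $N$ independent proposals from the density $\kappa_\ell(x^{(\ell-1)},\cdot)$. List them with $x^{(\ell-1)}$, in random order, as the *cloud* $Y_\ell=(y_1,\dots,y_{N+1})$.
> 2. Let $w_\ell$ be the probability measure that gives $y_i$ weight proportional to $\pi(y_i)\prod_{j\ne i}\kappa_\ell(y_i,y_j)$.
> 3. Draw $x^{(\ell)}_1,\dots,x^{(\ell)}_M$ independently from $w_\ell$, and *retain* $x^{(\ell)}=x^{(\ell)}_M$.

The kernel $\kappa_\ell$ may depend on $\ell$, on earlier clouds and on earlier retained states, but not on the other subsamples. This covers the adaptive Algorithm 3 of Schwedes and Calderhead (2021). A run is *non-adaptive* if $\kappa_\ell=\kappa$ is fixed, and *stationary* if in addition $x^{(0)}\sim\pi$.

With $g_\ell=\int f\,dw_\ell$, define
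$$
\hat\mu_M=\frac1{LM}\sum_{\ell=1}^L\sum_{m=1}^M f(x_m^{(\ell)}),\qquad
\hat\mu_{\rm RB}=\frac1L\sum_{\ell=1}^L g_\ell,\qquad
\hat\mu_1=\frac1L\sum_{\ell=1}^L f(x^{(\ell)}).
$$
These are the subsample mean, the Rao-Blackwellised estimator and the mean of the retained states. For $\theta\in\mathbb R$, let
$$
\hat\mu(\theta)=(1-\theta)\hat\mu_{\rm RB}+\theta\hat\mu_1 .
$$

### 2.2 Decomposition of the subsample mean

Put $\xi_m=L^{-1}\sum_\ell\big(f(x_m^{(\ell)})-g_\ell\big)$. Then
$$
\hat\mu_M=\hat\mu_{\rm RB}+\frac1M\sum_{m=1}^M\xi_m,\qquad \hat\mu(\theta)=\hat\mu_{\rm RB}+\theta\xi_M. \tag{1}
$$
Let $\mathcal G$ be the $\sigma$-field generated by $x^{(0)}$, all clouds and all retained states. Given $\mathcal G$, the variables $\xi_1,\dots,\xi_{M-1}$ are i.i.d. and centred, whereas $\xi_M$ is known.

**Lemma 2.1.** *In every run, the estimators above have the same mean, $\mathbb E[\hat\mu_M\mid\mathcal G]=\hat\mu(1/M)$, and*
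$$
\operatorname{Var}(\hat\mu_M)=\Big(1-\frac1M\Big)\operatorname{Var}(\hat\mu_{\rm RB})+\frac1M\operatorname{Var}(\hat\mu_1). \tag{2}
$$
*In a stationary run, $\operatorname{Var}(\hat\mu_{\rm RB})\le\operatorname{Var}(\hat\mu_M)$.*

*Proof.* See Appendix A.1. □

## 3 Rao-Blackwellised MP-MCMC under convex loss

### 3.1 Intuition

Suppose that two modes, on which $f$ equals $a$ and $c$, communicate through a rarely visited bridge. The Rao-Blackwellised estimator credits the bridge whenever it is proposed, mostly in runs that never leave their mode. A retained state credits the bridge only when it is entered, and half of those runs then change mode.

The expected credit is the same, but it is added to different errors. For a loss $\phi$, a first-order expansion compares the average of $\phi'$ at $a$ and $c$ with its average over $[a,c]$. If these differ, the value of $f$ on the bridge can be chosen to favour either estimator. Uniform improvement therefore requires the trapezoidal rule to be exact for $\phi'$.

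### 3.2 Relation to Waste-Recycling and data augmentation

Averaging conditional expectations in a Gibbs sampler goes back to Gelfand and Smith (1990); see Robert and Roberts (2021) for a survey. Liu et al. (1994) prove variance reduction for a stationary two-component sampler and a function of one component. They and Geyer (1995) show that it can fail outside that setting.

For $M=1$, the estimators $\hat\mu(\theta)$ belong to the Waste-Recycling control variates of Delmas and Jourdain (2009). These authors show that recycling can increase the asymptotic variance under the Metropolis rule, but not under the Barker-type rule used here. Casella and Robert (1996) obtain improvement under convex losses with a different estimator, which is a true conditional expectation.

Our counterexample lies within the setting where variance reduction is guaranteed.

### 3.3 Characterisation of the losses

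**Theorem 3.1.** *Fix $d,N,M\ge1$ and the kernel $\kappa(x,\cdot)=\mathcal N(x,I_d)$. Let $\phi:\mathbb R\to\mathbb R$ be convex and not a polynomial of degree at most two, and let $\theta\ne1/M$. Then there are a bounded, compactly supported density $\pi$, a bounded $f$ and a run length $L$ such that, in stationarity,*
$$
\mathbb E\,\phi(\hat\mu(\theta)-\mu)>\mathbb E\,\phi(\hat\mu_M-\mu).
$$

*Proof.* See Appendix A.2. □

By Lemma 2.1 and Jensen's inequality, the excluded estimator $\hat\mu(1/M)$ is no worse than $\hat\mu_M$ for any convex loss, in any run. Taking $\theta=0$ in the theorem, and using Lemma 2.1 for the converse, gives the following.

**Corollary 3.2.** *Fix $d,N,M$ and the kernel above, and let $\phi$ be convex. Then $\mathbb E\phi(\hat\mu_{\rm RB}-\mu)\le\mathbb E\phi(\hat\mu_M-\mu)$ holds in stationarity for all $\pi$, all bounded $f$ and all $L$ if and only if $\phi$ is a polynomial of degree at most two.*

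## 4 Arbitrary starting points and adaptive proposals

Theorem 3.1 gives the sign of the difference in risk. We now study its largest possible size, with the kernel unrestricted.

### 4.1 Variance and concentration

The sub-Gaussian constant $\sigma(Z)$ of a bounded random variable $Z$ is the least $\sigma\ge0$ such that $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{\sigma^2t^2/2}$ for all real $t$. It gives the tail bound
$$
\mathbb P(Z-\mathbb EZ\ge z)\le e^{-z^2/(2\sigma(Z)^2)},\qquad z>0. \tag{3}
$$

**Theorem 4.1.** *Let $M\ge2$. Every run of Algorithm 1 satisfies*
$$
\operatorname{Var}(\hat\mu_{\rm RB})\le\frac{M}{M-1}\operatorname{Var}(\hat\mu_M),\qquad
\sigma(\hat\mu_{\rm RB})\le\frac{\sqrt M}{\sqrt M-1}\,\sigma(\hat\mu_M).
$$
*For each $d,N,M$, both constants are optimal. The first is approached by non-adaptive runs from a fixed starting point, and the second by stationary runs.*

*Proof.* See Appendix A.3 for the inequalities, and Appendices A.5 and A.6 for optimality. □

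In particular, for every $M\ge2$, Lemma 3.1 of Schwedes and Calderhead (2021) needs stationarity. Its violation from other starting points is nevertheless controlled without any assumption on mixing or on the rate of adaptation.

### 4.2 Effect of increasing $M$ on the $L^p$ error

Fix $d$ and $N$. Let $\Gamma_p(M)$ be the least constant such that
$$
\|\hat\mu_{\rm RB}-\mu\|_p\le\Gamma_p(M)\,\|\hat\mu_M-\mu\|_p
$$
for all targets, bounded integrands, run lengths and runs of Algorithm 1. Define
$$
\gamma_p(M)=\begin{cases}\big((p-1)M+\sqrt{M\log M}\big)^{-1},&1\le p<2,\\[2pt] M^{-1/(p-1)},&2\le p<\infty.\end{cases}
$$

**Theorem 4.2.** *There are absolute constants $0<c_1<c_2<\infty$ such that, for all $d,N\ge1$, $M\ge2$ and $1\le p<\infty$,*
$$
1+c_1\gamma_p(M)\le\Gamma_p(M)\le1+c_2\gamma_p(M).
$$
*For $p\ge2$ one has, more precisely,*
$$
\Gamma_p(M)\ge\big(1+(M-1)^{-1/(p-1)}\big)^{1-1/p}. \tag{4}
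$$
*The lower bounds already hold for non-adaptive runs from a fixed starting point.*

*Proof.* See Appendices A.4 and A.5. □

Two subsamples therefore bound the inflation of every $L^p$ error by one absolute constant. Bringing the factor close to one, however, requires a number of subsamples exponential in $p$. By (4), $\sup_p\Gamma_p(M)\ge2$ however large $M$ is.

## 5 Conclusions

We have shown that the stationary variance comparison for Rao-Blackwellised MP-MCMC extends to no non-quadratic convex loss, even for Gaussian random walk proposals. For $M\ge2$ we have found the worst-case inflation of the variance and of the sub-Gaussian constant exactly, and the excess in every $L^p$ error up to absolute constants. The estimator $\hat\mu(1/M)$ avoids all of these losses and needs no further target evaluations.

These are worst-case results. The target in Theorem 3.1 is strongly multimodal, and the lower bounds in Section 4 use a specially constructed kernel. We have not determined which losses are protected in stationarity when the kernel is an independence sampler.

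## A Proofs

### A.1 Proof of Lemma 2.1

Each $\xi_m$ is a sum of martingale differences. It has mean zero and variance $V=L^{-2}\sum_\ell\mathbb E\operatorname{Var}_{w_\ell}(f)$, which does not depend on $m$. The first two claims follow from (1). Conditioning on $\mathcal G$ gives
$$
\operatorname{Var}(\hat\mu_M)=\operatorname{Var}\Big(\hat\mu_{\rm RB}+\frac{\xi_M}{M}\Big)+\frac{M-1}{M^2}V
=\operatorname{Var}(\hat\mu_{\rm RB})+\frac{2\operatorname{Cov}(\hat\mu_{\rm RB},\xi_M)+V}{M}.
$$
The last numerator equals $\operatorname{Var}(\hat\mu_1)-\operatorname{Var}(\hat\mu_{\rm RB})$, which proves (2).

The rest is the argument of Liu et al. (1994). In stationarity, Bayes' formula shows that $w_\ell$ is the law of $x^{(\ell-1)}$ given $Y_\ell$. Thus $x^{(0)},Y_1,x^{(1)},\dots$ is a two-component Gibbs sampler, and the transition operator $P$ of the retained chain is a positive semidefinite contraction on $L^2(\pi)$. For centred $f$, the lag-$k$ autocovariances of $g_\ell$ and $f(x^{(\ell)})$ are $\langle f,P^{k+1}f\rangle$ and $\langle f,P^kf\rangle$. The first is at most the second, so $\operatorname{Var}(\hat\mu_{\rm RB})\le\operatorname{Var}(\hat\mu_1)$. Now use (2). □

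### A.2 Proof of Theorem 3.1

Write $\phi'$ for the right derivative. It is locally bounded, and it is continuous wherever $\phi$ is differentiable, hence outside a countable set.

**Step 1: the values of $f$.** There are points of differentiability $a<0<c$ with
$$
s:=\frac{\phi(c)-\phi(a)}{c-a}\ne\frac{\phi'(a)+\phi'(c)}2 . \tag{5}
$$
Suppose not, and fix a point of differentiability $a<0$. The locally Lipschitz function
$$
c\mapsto\frac{\phi(c)-\phi(a)-\phi'(a)(c-a)}{(c-a)^2}
$$
then has derivative zero almost everywhere on $(0,\infty)$. So $\phi$ agrees there with a polynomial $Q$ of degree at most two, and $Q(a)=\phi(a)$. As $Q$ is determined by $\phi|_{(0,\infty)}$, it does not depend on $a$. By continuity $\phi=Q$ everywhere, a contradiction.

By (5), the affine function
$$
G(b)=\tfrac12(b-a)(s-\phi'(a))+\tfrac12(b-c)(s-\phi'(c))
$$
is not constant. Fix $b$ with $(1/M-\theta)G(b)<0$, and fix $\alpha\in(0,1)$ with $\alpha a+(1-\alpha)c=0$.

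**Step 2: the target.** All limits are as $D\to\infty$, with the quantities chosen so far fixed. Let $A,B,C$ be cubes of side $D^{-2}$ centred at $-De_1,0,De_1$. Set
$$
\eta=e^{-ND^2/2},\qquad \rho=ND^{-2d}\kappa(0,De_1),\qquad L=\lceil\rho^{-1}\eta^{-1/2}\rceil .
$$
Let $\pi$ be uniform on each cube, with masses $(1-\eta)\alpha$, $\eta$ and $(1-\eta)(1-\alpha)$. Let $f$ equal $a,b,c$ on $A,B,C$, and zero elsewhere. Then $\mu=\eta b\to0$, $L\rho\to\infty$ and $L\rho\eta\to0$.

**Step 3: one iteration.** Condition on the current state $x$ and on one proposal $y$. The ratio of their weights is
$$
\frac{w(y)}{w(x)}=\frac{\pi(y)}{\pi(x)}e^H,\qquad H\sim\mathcal N(-v/2,v),\quad v=(N-1)|x-y|^2, \tag{6}
$$
where $H$ is the log-likelihood ratio of the other $N-1$ proposals. Thus $\mathbb Ee^H=1$ and $\mathbb Ee^{H/2}=e^{-v/8}$. Also, $|x-y|^2=D^2+o(1)$ uniformly for points in adjacent cubes, and $|x-y|^2=4D^2+o(1)$ between $A$ and $C$.

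The weight $w(y)$ is at most the ratio (6), and at most its square root. Hence, uniformly in $x\in A$,
$$
P(x,B)=O(\eta\rho),\qquad P(x,C)=O\big(\rho e^{-3D^2/2}e^{-(N-1)D^2/2}\big)=o(\eta\rho). \tag{7}
$$

Now let $x\in B$. The expected number of proposals in $A$ is $\rho(1+o(1))$. Given that a specified proposal $y$ lies in $A$, the other proposals miss the support of $\pi$ with probability $1-O(D^{-2d})$. The logarithm of (6) is $D^2/2+O_{\mathbb P}(D)$, so $w(y)\to1$ in probability, uniformly in $x$ and $y$. Since
$$
\sum_{y_i\in A}w(y_i)^2\le w(A)^2\le w(A)\le\#\{i:y_i\in A\},
$$
we obtain, uniformly in $x\in B$,
$$
P(x,A)=\mathbb E_x[w(A)]=\rho(1+o(1)),\qquad \mathbb E_x[w(A)^2]=\rho(1+o(1)). \tag{8}
$$
Both (7) and (8) also hold with $A$ and $C$ exchanged.

Every subsample of an iteration started at $x$ has law $P(x,\cdot)$. The following therefore hold uniformly in the starting point.

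* A run of at most $L$ iterations started in $A$ has all its subsamples in $A$, with probability tending to one. The same holds for $C$.
* A run started in $B$ leaves $B$ after $O_{\mathbb P}(1/\rho)=o_{\mathbb P}(L)$ iterations. It enters $A$ or $C$ with probabilities tending to $1/2$ each.

**Step 4: the first-order terms.** Put $e=\hat\mu_M-\mu$, which is bounded uniformly in $D$. Let $x'$ be one more independent draw from $w_\ell$, not used by the algorithm. Then
$$
I_{\ell,m}:=\mathbb E\big[\phi'(e)\big(f(x^{(\ell)}_m)-g_\ell\big)\big]
=\mathbb E\big[\phi'(e)\big(f(x^{(\ell)}_m)-f(x')\big)\big].
$$

By the Gibbs structure in Appendix A.1, the $M+2$ variables $x^{(\ell-1)},x^{(\ell)}_1,\dots,x^{(\ell)}_M,x'$ are i.i.d. given $Y_\ell$. Given these variables and $Y_\ell$, the later iterations form a run from $x^{(\ell)}$. The earlier iterations, read backwards, form an independent run from $x^{(\ell-1)}$.

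Specify two of the $M+2$ variables. By (8), the probability that the first lies in $B$ and the second in $A$ is
$$
\mathbb E[w(B)w(A)]=\int_B\pi(x)\,\mathbb E_x[w(A)]\,dx=\eta\rho(1+o(1)).
$$
Given this event, any third variable lies in $A$ with probability $\mathbb E[w(B)w(A)^2]/\mathbb E[w(B)w(A)]$, which tends to one by (8).

Take $\ell=\lceil tL\rceil$ with $0<t<1$. The two properties at the end of Step 3 give the following conditional limits.

* Given $x_m^{(\ell)}\in A$ and $x'\in B$, we have $e\to a$ in probability.
* Given $x_m^{(\ell)}\in B$ and $x'\in A$ with $m<M$, again $e\to a$ in probability.
* Given $x_M^{(\ell)}\in B$ and $x'\in A$, the law of $e$ tends to the equal mixture of point masses at $a$ and $ta+(1-t)c$.

The same holds with $(A,a)$ and $(C,c)$ exchanged. Pairs in the same cube contribute nothing to $I_{\ell,m}$. Pairs split between $A$ and $C$ contribute $o(\eta\rho)$, by (7).

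It follows that $I_{\ell,m}/(\eta\rho)$ is uniformly bounded and tends to zero for $m<M$. For all but countably many $t$,
$$
\frac{I_{\ell,M}}{\eta\rho}\to\frac{b-a}2\big\{\phi'(ta+(1-t)c)-\phi'(a)\big\}+\frac{b-c}2\big\{\phi'(tc+(1-t)a)-\phi'(c)\big\}.
$$
Since $\mathbb E[\phi'(e)\xi_m]=\int_0^1I_{\lceil tL\rceil,m}\,dt$, dominated convergence gives
$$
\frac{\mathbb E[\phi'(e)\xi_m]}{\eta\rho}\to\begin{cases}0,&m<M,\\ G(b),&m=M.\end{cases}
$$

**Step 5: conclusion.** By convexity and (1),
$$
\mathbb E\phi(\hat\mu_M-\mu)-\mathbb E\phi(\hat\mu(\theta)-\mu)
\le\mathbb E\big[\phi'(e)(\hat\mu_M-\hat\mu(\theta))\big]
=\eta\rho\Big\{\Big(\frac1M-\theta\Big)G(b)+o(1)\Big\}.
$$
This is negative for large $D$. □

### A.3 Upper bounds in Theorem 4.1

The variance bound is immediate from (2).

For the second bound we adapt the exponential decoupling argument of de la Peña (1994). Fix $t\in\mathbb R$ and let $\Pi=\prod_\ell\int e^{tf/L}\,dw_\ell$. Successive conditioning gives $\mathbb E[e^{t\hat\mu_1}/\Pi]=1$. Conditioning on $\mathcal G$ gives $\mathbb Ee^{tM\hat\mu_M}=\mathbb E[e^{t\hat\mu_1}\Pi^{M-1}]$. By Hölder's inequality,
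$$
\mathbb Ee^{t\hat\mu_1}=\mathbb E\Big[\big(e^{t\hat\mu_1}\Pi^{M-1}\big)^{1/M}\big(e^{t\hat\mu_1}/\Pi\big)^{1-1/M}\Big]\le\big(\mathbb Ee^{tM\hat\mu_M}\big)^{1/M}.
$$
The two estimators have the same mean, so $\sigma(\hat\mu_1)\le\sqrt M\,\sigma(\hat\mu_M)$.

Jensen's inequality gives $\sigma(\hat\mu(1/M))\le\sigma(\hat\mu_M)$, and $\sigma$ is a seminorm by Hölder's inequality. From $(M-1)\hat\mu_{\rm RB}=M\hat\mu(1/M)-\hat\mu_1$ we conclude that
$$
\sigma(\hat\mu_{\rm RB})\le\frac{M+\sqrt M}{M-1}\,\sigma(\hat\mu_M)=\frac{\sqrt M}{\sqrt M-1}\,\sigma(\hat\mu_M).\qquad\square
$$

### A.4 Upper bound in Theorem 4.2

We use three published inequalities.

**(H)** (Hitczenko, 1994.) Let $(d_\ell)$ and $(d'_\ell)$ be adapted to $(\mathcal F_\ell)$, with $d_\ell$ and $d'_\ell$ having the same law given $\mathcal F_{\ell-1}$. Suppose that, given some $\sigma$-field $\mathcal G$, the $d'_\ell$ are independent and have these same conditional laws. Then $\|\sum d_\ell\|_p\le K\|\sum d'_\ell\|_p$ for all $1\le p<\infty$, where $K\ge1$ is absolute.

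**(RX)** (Ricard and Xu, 2016.) For $1<p\le2$,
$$\|X\|_p^2\ge\|\mathbb E[X|\mathcal G]\|_p^2+(p-1)\|X-\mathbb E[X|\mathcal G]\|_p^2.$$

**(MZ)** (Marcinkiewicz–Zygmund.) For independent centred $\zeta_m$ and $1\le p\le2$, one has $\mathbb E|\sum\zeta_m|^p\ge c_0\,\mathbb E(\sum\zeta_m^2)^{p/2}$, where $c_0\in(0,1]$ is absolute.

Let $n=M-1$, $U=M(\hat\mu(1/M)-\mu)$ and $Z=\xi_1+\dots+\xi_n$. Then $U$ is $\mathcal G$-measurable, and
$$
M(\hat\mu_M-\mu)=U+Z,\qquad M(\hat\mu_{\rm RB}-\mu)=U-\xi_M .
$$
Apply (H) to the summands of $\xi_M$ and $\xi_1$, with $\mathcal F_\ell$ generated by $x^{(0)}$, the first $\ell$ iterations and the next cloud. This gives
$$
\|\xi_M\|_p\le K\|\xi_1\|_p,\qquad \|U-\xi_M\|_p\le\|U\|_p+K\|\xi_1\|_p. \tag{9}
$$
By Jensen's inequality, $\|U\|_p$ and $\|U+\xi_1\|_p$ are at most $\|U+Z\|_p$. Hence $\Gamma_p(M)\le1+2K$. We may therefore assume that $n$ exceeds any given absolute constant.

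**Case 1: $p\ge2$.** Clarkson's inequality gives $\frac12(|u|^p+|u+z|^p)\ge|u+z/2|^p+|z/2|^p$. Bounding $|u+z/2|^p$ below by its tangent at $u$, we get
$$
|u+z|^p\ge|u|^p+p|u|^{p-2}uz+2^{1-p}|z|^p .
$$
Add $\xi_1,\dots,\xi_n$ to $U$ one at a time. The linear terms have mean zero, so
$$
\|U+Z\|_p^p\ge\|U\|_p^p+2^{1-p}n\|\xi_1\|_p^p .
$$
With $q=p/(p-1)\le2$, Hölder's inequality and (9) yield
$$
\Gamma_p(M)\le\big(1+2K^qn^{-1/(p-1)}\big)^{1/q}\le1+4K^2\gamma_p(M).
$$

**Case 2: $\sqrt{(\log n)/n}\le p-1<1$.** Apply (MZ) given $\mathcal G$. Concavity of $u\mapsto u^{p/2}$ then gives $\|Z\|_p\ge c_0\sqrt n\,\|\xi_1\|_p$. By (9), Cauchy–Schwarz and (RX),
$$
\Gamma_p(M)\le\Big(1+\frac{K^2}{c_0^2(p-1)n}\Big)^{1/2}.
$$
In this range $1/((p-1)n)=O(\gamma_p(M))$, as required.

**Case 3: $0\le p-1<\sqrt{(\log n)/n}$.** Put $t=\frac1{64}\sqrt{n\log n}$, so that $1/t=O(\gamma_p(M))$. For large $n$ we have $2\le t\le n$ and $n^{p-1}\le2$. We claim that, for bounded i.i.d. centred $\zeta_1,\dots,\zeta_n$ and real $u$,
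$$
K^2t^{p-1}\,\mathbb E|\zeta_1|^p\le\mathbb E\Big|u+\sum_m\zeta_m\Big|^p-|u|^p+\frac{K^2}t|u|^p. \tag{10}
$$
By homogeneity, assume $\mathbb E|\zeta_1|^p=1$. If $|u|>t$, then (10) follows from Jensen's inequality. So let $|u|\le t$.

Suppose first that $\mathbb E|\zeta_1|\ge1/8$, and let $\varepsilon_m$ be independent uniform signs. For every real $z$,
$$
\mathbb E|\zeta_1-z|\ge\max(|z|,\tfrac18-|z|)\ge\max(|z|,\tfrac1{16})=\mathbb E|\varepsilon_1/16-z| .
$$
Thus $\zeta_1$ dominates $\varepsilon_1/16$ in convex order, and $\sum\zeta_m$ dominates $V=\sum\varepsilon_m/16$. As $V$ is symmetric,
$$
\mathbb E\Big|u+\sum_m\zeta_m\Big|^p\ge\mathbb E\max(|u|,|V|)^p\ge|u|^p+t^p\,\mathbb P(|V|\ge2t).
$$
The binomial moderate deviation estimate gives $\mathbb P(|V|\ge2t)=n^{-1/8+o(1)}$. Hence $t\,\mathbb P(|V|\ge2t)\ge K^2$ for large $n$, and (10) holds.

Suppose instead that $\mathbb E|\zeta_1|<1/8$. Then $\mathbb P(|\zeta_1|>n)\le1/(8n)$ and $\mathbb E[|\zeta_1|^p;|\zeta_1|>n]\ge1-n^{p-1}/8\ge3/4$. Summing over the disjoint events on which exactly one $|\zeta_m|$ exceeds $n$ gives
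$$\mathbb E\max_m|\zeta_m|^p\ge n\cdot\tfrac34\cdot\tfrac78\ge n/2.$$
Also $\|\sum\zeta_m\|_p\le2\|u+\sum\zeta_m\|_p$. By (MZ), for large $n$,
$$
\mathbb E\Big|u+\sum_m\zeta_m\Big|^p-|u|^p\ge\frac{c_0n}8-2t\ge2K^2\ge K^2t^{p-1}.
$$
This proves (10).

Finally, convexity gives
$$
|U-\xi_M|^p\le(1-1/t)^{1-p}|U|^p+t^{p-1}|\xi_M|^p\le(1+2/t)|U|^p+t^{p-1}|\xi_M|^p .
$$
Take expectations, use (9), and apply (10) given $\mathcal G$. We obtain
$$
\mathbb E|U-\xi_M|^p\le\mathbb E|U+Z|^p+\frac{2+K^2}t\,\mathbb E|U|^p\le\Big(1+\frac{2+K^2}t\Big)\mathbb E|U+Z|^p.\qquad\square
$$

### A.5 Lower bounds for the variance and the $L^p$ error

**A four-state example.** We work on $\{1,2,3,4\}$. Replacing the states by disjoint unit cubes, with constant densities, gives the same estimators on $\mathbb R^d$. For $0<\delta\le1/3$ and $0<\epsilon\le1/2$, let
$$
\kappa(1,2)=1,\qquad\kappa(4,3)=\delta,\qquad\kappa(4,4)=1-\delta,
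$$
$$
\kappa(i,i-1)=\kappa(i,i)=\delta,\qquad\kappa(i,i+1)=1-2\delta\qquad(i=2,3).
$$
Define the probability vector $\pi$ by
$$
\pi(1)=\frac{\epsilon}{1-\epsilon}N\delta^N\pi(2),\qquad\pi(i)=\delta^{N+1}\pi(i+1)\quad(i=2,3).
$$
An iteration behaves as follows.

* From state 1, all proposals equal 2. The total unnormalised weights of the two states are $\pi(1)$ and $N\pi(2)\delta^N$, so $w(1)=\epsilon$.
* From $i\in\{2,3\}$, all proposals equal $i+1$ with probability $1-O(\delta)$. In that case $w(i)\le\pi(i)/(\pi(i+1)\delta^N)=\delta$.
* From state 4, all proposals equal 4 with probability $1-O(\delta)$.

We always take $f(4)=0$, so $\mu=O(\delta)$.

Start at state 1 and let $\delta\to0$. In the limiting run, the first $T$ iterations start from 1, where $\mathbb P(T>j)=\epsilon^j$ for $j\ge0$. The next iteration puts all its weight on 3, and later iterations put all their weight on 4.

Now let $L\to\infty$, and write $R$ and $S$ for the limits of $L(\hat\mu_{\rm RB}-\mu)$ and $L(\hat\mu_M-\mu)$. The partial sums are bounded by $\|f\|_\infty(T+1)$, so all moments converge. It therefore suffices to compare $R$ with $S$.

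**The case $p\ge2$, and the variance.** Take $f(1)=r-M$, $f(2)=r$ and $f(3)=-r$, where $r=1+(M-1)^{1/(p-1)}$. If $J$ counts all subsamples equal to 1, then
$$
R=r(T-1)-M\epsilon T,\qquad S=r(T-1)-J .
$$
Let $\epsilon\to0$. The pair $(T,J)$ equals $(1,0)$ with probability $1-O(\epsilon)$. It equals $(2,1)$ with probability $\epsilon+O(\epsilon^2)$, and $(1,1)$ with probability $(M-1)\epsilon+O(\epsilon^2)$. The remaining outcomes contribute $O(\epsilon^2)$ to each moment. Hence
$$
\frac{\mathbb E|R|^p}{\mathbb E|S|^p}\to\frac{r^p}{(r-1)^p+M-1}=\big(1+(M-1)^{-1/(p-1)}\big)^{p-1}.
$$
This proves (4), which implies $\Gamma_p(M)\ge\sqrt{1+\gamma_p(M)}\ge1+(\sqrt2-1)\gamma_p(M)$.

Both means are $O(\epsilon)$. So for $p=2$ the ratio of variances also tends to $M/(M-1)$, and the first constant in Theorem 4.1 is optimal.

**The case $1\le p<2$.** Take $\epsilon=1/2$ and $r=512/\gamma_p(M)$. Set $f(1)=r-M$, $f(2)=r+M$ and $f(3)=-3r/2$. Then
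$$
R=r(T-\tfrac32),\qquad S=\bar S+W,\qquad\bar S=R+2-T,
$$
where, given $T$, the variable $W$ is a sum of $(M-1)T$ independent uniform signs. Note that $\mathbb ET=2$ and $\mathbb ET^2=6$.

Since $r\ge8$, we have $|\bar S|=|R|-|T-2|\ge rT/8$. Keeping only the event $T=1$ gives
$$
\mathbb E|R|^p-\mathbb E|\bar S|^p\ge\tfrac12\big\{(r/2)^p-(r/2-1)^p\big\}\ge r^{p-1}/4. \tag{11}
$$

For $u\ne0$ and real $z$,
$$
\tfrac12\big(|u+z|^p+|u-z|^p\big)-|u|^p\le|u|^{p-2}z^2\big(2(p-1)+\mathbf 1\{|z|>|u|/2\}\big).
$$
For $|z|\le|u|/2$ this is Taylor's theorem. Otherwise, concavity of $v\mapsto v^{p/2}$ bounds the left side by $(u^2+z^2)^{p/2}-|u|^p\le|u|^{p-2}z^2$.

We have $\mathbb EW^2\le2M$ and $\mathbb E[W^4\mid T]\le3M^2T^2$. Cauchy–Schwarz and Hoeffding's inequality, applied given $T$, yield
$$
\mathbb E\big[W^2;|W|>rT/16\big]\le6Me^{-r^2/(1024M)}\le1 .
$$
As $|\bar S|^{p-2}\le8r^{p-2}$ and $W$ is symmetric given $T$,
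$$
\mathbb E|S|^p-\mathbb E|\bar S|^p\le8r^{p-2}\big(4(p-1)M+1\big)\le r^{p-1}/16. \tag{12}
$$
By (11) and (12), $\mathbb E|R|^p-\mathbb E|S|^p\ge r^{p-1}/8$. Also $\mathbb E|S|^p\le\mathbb E|R|^p\le6r^p$. Therefore $\Gamma_p(M)\ge(1+1/(48r))^{1/2}$, which completes the proof of Theorem 4.2. □

### A.6 Optimality of the sub-Gaussian constant

For a bounded centred variable $Z$ and any $v>0$,
$$
\sigma(Z)^2\le v+h,\qquad\text{where } h=\mathbb E\big[Z^2e^{Z^2/(2v)}\big]. \tag{13}
$$
Indeed, $e^u\le1+u+\frac12u^2e^{|u|}$ and $|tZ|\le vt^2/2+Z^2/(2v)$. These give $\mathbb Ee^{tZ}\le1+\frac12ht^2e^{vt^2/2}\le e^{(v+h)t^2/2}$.

Run the four-state example in stationarity, with
$$
r=\frac{\sqrt M}{\sqrt M-1},\qquad f(1)=-\sqrt M,\qquad f(2)=r,\qquad f(3)=f(4)=0 .
$$
Fix $L$ and an integer $k\ge4\|f\|_\infty^2$. Put $\delta=\epsilon^k$ and $\lambda=\log(1/\epsilon)$, and let $\epsilon\to0$. Implied constants below may depend on $L,M,N$ and $k$.

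**Upper bound for $\hat\mu_M$.** Define integer charges as follows.

* Let $J_0=k$ if $x^{(0)}=1$, and $J_0=0$ otherwise.
* If iteration $\ell$ starts from 1, let $J_\ell$ be the number of its subsamples equal to 1.
* If it starts elsewhere, let $J_\ell=k$ when some subsample lies in $\{1,2\}$, and $J_\ell=0$ otherwise.

Given the past, each charge equals $j$ with probability $O(\epsilon^j)$. So the bounded total $J=\sum_{\ell=0}^LJ_\ell$ satisfies $\mathbb P(J=j)=O(\epsilon^j)$.

An iteration from state 1 with charge $j$ has subsample mean $r-j(r-1)$. This equals $1$ at $j=1$ and $-\sqrt M$ at $j=M$. Its modulus is convex in $j$, and so is at most $\sqrt j$ for $1\le j\le M$.

If $j=0$, the subsample mean is $r$ and the stay in state 1 ends. That stay began with a charge $k$, either at time zero or in an iteration started elsewhere. Since $\sqrt k\ge2\|f\|_\infty$, this charge covers both $r$ and the subsample mean of its own iteration. Uncharged iterations started elsewhere have subsample mean zero. Therefore
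$$
|L\hat\mu_M|\le\sum_{\ell=0}^L\sqrt{J_\ell}\le\sqrt{(L+1)J}.
$$

Let $Z=L(\hat\mu_M-\mu)$, which is centred. Since $\mu=O(\epsilon)$, we have $Z^2\le(L+1)J+O(\epsilon)$, and $Z^2=O(\epsilon^2)$ on $\{J=0\}$. Apply (13) with $v=(L+2)/(2\lambda)$. Then $e^{Z^2/(2v)}=O(\epsilon^{-J(L+1)/(L+2)})$, so $h=O(\epsilon^{1/(L+2)})=o(v)$. Hence
$$
\sigma(L\hat\mu_M)^2\le(1+o(1))\frac{L+2}{2\lambda}. \tag{14}
$$

**Lower bound for $\hat\mu_{\rm RB}$.** The event $x^{(0)}=\dots=x^{(L-1)}=1$ has probability
$$\pi(1)\epsilon^{L-1}=\epsilon^{L+k(3N+2)+o(1)}.$$
On this event $L(\hat\mu_{\rm RB}-\mu)=Lr+O(\epsilon)$. The tail bound (3) therefore forces
$$
\sigma(L\hat\mu_{\rm RB})^2\ge(1+o(1))\frac{L^2r^2}{2\lambda\,(L+k(3N+2))}. \tag{15}
$$

By (14) and (15),
$$
\liminf_{\epsilon\to0}\frac{\sigma(\hat\mu_{\rm RB})^2}{\sigma(\hat\mu_M)^2}\ge\frac{L^2r^2}{(L+2)(L+k(3N+2))}.
$$
The right side tends to $r^2$ as $L\to\infty$, which completes the proof of Theorem 4.1. □
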